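\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\D}{\Delta}
\newcommand{\g}{\gamma}
\newcommand{\ust}{^{\star}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf A Reflection Proof of Threshold Optimality in
Risk-Sensitive Remote Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Dutta and Singh on
risk-sensitive remote estimation. A sensor tracks a Gaussian
autoregressive process and can report it over a Gilbert-Elliott channel
whose current state it knows. The criterion is the expected exponential of
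the total transmission cost and squared error over a finite horizon. The
theorem says that it is optimal to transmit when the magnitude of the error
is above a threshold that depends on the time and the channel state. The
original proof shows that the value functions are even, builds a second,
``folded'' Markov decision process (MDP), proves the two MDPs equivalent,
and imports an inequality for the folded kernel. We replace these four
steps by one reflection. When the line is reflected about the midpoint of
two means, the two Gaussian densities trade places, and the required
comparison becomes an inequality between four numbers. The proof covers all
parameter values, including those for which the value functions are
infinite.
\end{abstract}

\section{Introduction}
We revisit the scheduling problem of Dutta and Singh~\cite{ds24}. A sensor
watches a scalar autoregressive (AR) process on behalf of a distant
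estimator. Each packet has a price, and it arrives only if a two-state
Markov channel is in its good state. A delivered packet resets the
estimation error to zero. The main theorem of~\cite{ds24} states that a
threshold rule is optimal under a risk-sensitive criterion. Our aim is to
prove this with as little machinery as possible.

\subsection{Risk-Sensitive Scheduling}
A risk-sensitive scheduler ranks a random total cost $C$ by
$\g^{-1}\log\bE[e^{\g C}]$, where $\g>0$, and so gives extra weight to rare
expensive outcomes. This affects a proof in two ways. Stage costs enter the
dynamic program as factors. Also, the exponential of a squared Gaussian
variable need not be integrable, so value functions can equal $+\infty$.

\subsection{Literature Review}
\emph{Risk-sensitive control of MDPs}: The multiplicative dynamic program
goes back to~\cite{hm72}. A theory for Borel state spaces is developed
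in~\cite{br14}.

\emph{Risk-neutral objective}: Threshold schedulers and their estimators are
shown to be jointly optimal in~\cite{lm11,nbtv13}, by majorization. For a
fixed estimator, the shortest argument we know is that of Chakravorty and
Mahajan~\cite[Sec.~IV-E]{cm17}. It proves that the two-sided tail
probabilities of the error kernel are monotone, and then invokes the general
theorem of~\cite{cm18}. That theorem is in turn proved by establishing
evenness, folding the MDP onto the half-line, and applying the theory of
stochastically monotone MDPs. Threshold results have since been obtained
for an unobserved channel state~\cite{ds23} and for a choice between two
channels~\cite{dsb26}.

\emph{Risk-sensitive objective}: The only earlier proof of the present
theorem that we know is in~\cite{ds24}. It obtains value iteration by
checking the hypotheses of~\cite{br14}, and then adapts the folding method.
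Three inductions give evenness, equivalence with the folded MDP, and
monotonicity. The last one relies on an integral inequality
from~\cite{ds23}.

\emph{Symmetric unimodal densities}: The statement of our
Lemma~\ref{lem:reflect} is classical. It is a form of Wintner's theorem on
convolutions of symmetric unimodal laws~\cite{w38} (see~\cite{p98} for an
elementary proof), and of Anderson's inequality in dimension
one~\cite{a55}. Pairing each point with its mirror image is the two-point
method of rearrangement theory; see, e.g.,~\cite{bt76}.

\subsection{Contributions}
A direct proof has to deal with two obstacles.

C1) Adding the same noise to two errors does not preserve the order of their
magnitudes. This is where the earlier arguments need the folded kernel and
its stochastic monotonicity.

C2) Value functions cannot always be subtracted, because they may be
infinite.

This note makes two contributions.

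(1) We resolve C1) by reflecting about the midpoint of the two means being
compared, whereas folding reflects about the origin. One inequality then
gives evenness and monotonicity together, for either sign of the AR
coefficient. There is no auxiliary MDP, no tail probability, and no passage
from stochastic order to expectations. The only outside facts used are
basic properties of integrals and conditional expectations.

(2) We work in $[0,\infty]$ and never subtract value functions. Thus C2)
calls for no integrability assumption and no truncation.

The outline of the proof, in which a monotone cost of waiting is compared
with a constant cost of resetting, is that of~\cite{ds24,cm17}. The
post-transmission error is also used in~\cite{cm17}, and
Proposition~\ref{prop:vi} is the standard verification argument. What we
add is the shorter route through this outline.

\textit{Notation}: $\psi$ is the $\cN(0,\sigma^2)$ density, $\sigma>0$, and
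$0\cdot\infty=0$. A function $f:\bR\to[0,\infty]$ is \emph{radially
non-decreasing} if $|y|\le|y'|$ implies $f(y)\le f(y')$. Such a function is
even and Borel. Sums, products and minima of such functions are again
radially non-decreasing, and so is $y\mapsto f(by)$ for every $b\in\bR$.

\section{Problem Formulation}
We recall the model and the criterion of~\cite{ds24}.

\subsection{System Model}
The source obeys $x(t+1)=ax(t)+w(t)$, where $a\in\bR$ and the $w(t)$ are
i.i.d.\ with density $\psi$. The channel state $c(t)\in\{0,1\}$ is a Markov
chain with transition probabilities $p_{cc_+}$. The noise, the channel and
$x(0)$ are mutually independent. At each time $t=0,\ldots,T$ the sensor
transmits ($u(t)=1$) or stays silent ($u(t)=0$). The estimate is updated by
\begin{align}
\hat x(t)=
\begin{cases}
x(t) & \text{if } u(t)c(t)=1,\\
a\hat x(t-1) & \text{otherwise.}
\end{cases}
\end{align}
A policy $\phi$ selects $u(t)$ as a measurable function of the history
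$\cI(t):=(\{x(s),c(s)\}_{s\le t},\{u(s)\}_{s<t})$.

\subsection{Risk-Sensitive Cost}
Fix $\lambda,\g>0$. The logarithm in the criterion does not affect the
ranking of policies, so the task is to minimize
\begin{align}\label{eq:obj}
\bE_\phi\exp\Big(\g\sum_{t=0}^T
\big[\lambda u(t)+(x(t)-\hat x(t))^2\big]\Big).
\end{align}

\section{MDP Formulation}
Let $\D(t):=x(t)-a\hat x(t-1)$ and $S(t):=(\D(t),c(t))$. The error that
remains after the decision is $x(t)-\hat x(t)=(1-u(t)c(t))\D(t)$. Hence the
dynamics and the stage cost are
\begin{align}
\D(t+1)&=a\,(1-u(t)c(t))\,\D(t)+w(t),\label{eq:dyn}\\
d(\D,c,u)&:=\lambda u+(1-uc)\D^2,
\end{align}
and the problem becomes
\begin{align}\label{eq:mdp}
\min_\phi\ \bE_\phi\big[e^{\g\sum_{t=0}^T d(S(t),u(t))}\big].
\end{align}
In~\cite{ds24} this MDP starts from $\D(0)=0$. We allow any initial
state.\footnote{If instead $\hat x(0)=0$ is imposed in~\eqref{eq:obj}, a
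packet at time $0$ has no effect, so one takes $u(0)=0$. The first stage
then contributes the factor $Z_1=e^{\g x(0)^2}$, and the proof of
Proposition~\ref{prop:vi} applies from $t=1$ on.}

\subsection{Value Iteration}
We index the iterates by time. Put $V_{T+1}:=1$ and, for $t=T,\ldots,0$,
\begin{align}
G_t(\D,c)&:=\sum_{c_+}p_{cc_+}\!\int_\bR
  V_{t+1}(y,c_+)\,\psi(y-a\D)\,dy,\label{eq:G}\\
Q_t(\D,c;u)&:=e^{\g d(\D,c,u)}\,G_t\big((1-uc)\D,c\big),\label{eq:Q}\\
V_t(\D,c)&:=\min_{u\in\{0,1\}}Q_t(\D,c;u).\label{eq:V}
\end{align}
These are Borel functions with values in $[1,\infty]$. The value $\infty$
does occur. For example, $V_T(y,0)=e^{\g y^2}$, so
$G_{T-1}(\cdot,c)\equiv\infty$ if $2\g\sigma^2\ge1$ and $p_{c0}>0$.

\begin{proposition}\label{prop:vi}
A policy for which $u(t)$ minimizes $Q_t(S(t);\cdot)$ at every $t$ is
optimal for~\eqref{eq:mdp}.
\end{proposition}
\begin{proof}
Take any policy $\phi$, and let $Z_t:=e^{\g\sum_{s<t}d(S(s),u(s))}$. Given
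$\cI(t)$, the value of $Z_{t+1}$ is known, while $w(t)$ and $c(t+1)$ are
independent with laws $\psi$ and $p_{c(t)\,\cdot}$. So
\eqref{eq:dyn} and \eqref{eq:G}--\eqref{eq:V} give
\begin{align}
\bE_\phi[Z_{t+1}V_{t+1}(S(t+1))]
&=\bE_\phi[Z_t\,Q_t(S(t);u(t))]\notag\\
&\ge\bE_\phi[Z_t\,V_t(S(t))].\label{eq:step}
\end{align}
Chaining these inequalities over $t=0,\ldots,T$ shows that the cost
$\bE_\phi[Z_{T+1}]$ is at least $\bE[V_0(S(0))]$, which does not depend on
$\phi$. For a minimizing policy every step is an equality.
\end{proof}

\section{Structural Results}
We first show that the iterates are monotone, and then read off the
thresholds.

\begin{proposition}\label{prop:mono}
For all $t,c,u$, the functions $G_t(\cdot,c)$, $Q_t(\cdot,c;u)$ and
$V_t(\cdot,c)$ are radially non-decreasing.
\end{proposition}
\begin{proof}
The constant $V_{T+1}$ has this property. If $V_{t+1}$ has it for both
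channel states, then so does $G_t$, by~\eqref{eq:G} and
Lemma~\ref{lem:reflect} in the appendix. It then passes to the
product~\eqref{eq:Q} and to the minimum~\eqref{eq:V}.
\end{proof}

\begin{definition}[Threshold-type Policy]
A policy is of threshold-type if there are numbers
$\D\ust_t(c)\in[0,\infty]$ such that $u(t)=1$ if and only if
$|\D(t)|>\D\ust_t(c(t))$.
\end{definition}

Such a policy transmits only when $|\D(t)|\ge\D\ust_t(c(t))$, which is the
requirement in~\cite{ds24}. For $t\ge1$ equality has probability zero,
since $\D(t)$ has a density.

\begin{theorem}\label{thm:main}
There is a threshold-type policy, with $\D\ust_t(0)=\infty$, whose action
minimizes $Q_t(\D,c;\cdot)$ at every time $t$ and every state $(\D,c)$. It
is optimal for~\eqref{eq:mdp} among all history-dependent policies, from
every initial state.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:vi}, only the first assertion needs proof.

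Case i): $c=0$. Here $Q_t(\D,0;1)=e^{\g\lambda}Q_t(\D,0;0)$, so silence is
always a minimizer.

Case ii): $c=1$. By~\eqref{eq:Q}, silence is a minimizer exactly when
\begin{align}\label{eq:silent}
e^{\g\D^2}G_t(\D,1)\le e^{\g\lambda}G_t(0,1).
\end{align}
The right side does not depend on $\D$, and the left side is radially
non-decreasing by Proposition~\ref{prop:mono}. The solutions
of~\eqref{eq:silent}, which include $0$, therefore form a symmetric
interval. It is closed, because Fatou's lemma in~\eqref{eq:G} gives
$G_t(\D,1)\le\liminf_n G_t(\D_n,1)$ whenever $\D_n\to\D$. So it equals
$\{\D\in\bR:|\D|\le\D\ust_t(1)\}$ for some $\D\ust_t(1)\in[0,\infty]$.
Outside this set, transmission is the minimizer.
\end{proof}

This proves the result for the original MDP, \cite[Corollary~1]{ds24}. For
comparison with \cite[Theorem~1]{ds24}, we also record its folded form, and
the fact that the threshold action is the only optimal one away from ties.
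The folded MDP is~\eqref{eq:mdp} on $[0,\infty)\times\{0,1\}$, with the
right side of~\eqref{eq:dyn} replaced by its absolute value.

\begin{corollary}
a) The same thresholds are optimal for the folded MDP.

b) If $V_t(\D,c)<\infty$ and $|\D|\ne\D\ust_t(c)$, the threshold action is
the only minimizer of $Q_t(\D,c;\cdot)$.
\end{corollary}
\begin{proof}
a) Since $V_{t+1}(\cdot,c_+)$ is even, the absolute value does not
change~\eqref{eq:step}. Proposition~\ref{prop:vi} thus holds for the folded
MDP with the same functions $Q_t$.

b) For $c=0$ this follows from $e^{\g\lambda}>1$. For $c=1$, the right side
of~\eqref{eq:silent} is finite, because $G_t(0,1)\le V_t(\D,1)$. The left
side increases strictly with $|\D|$ as long as it is finite.
Hence~\eqref{eq:silent} is strict below the threshold, and it fails above
the threshold.
\end{proof}

\section{Conclusion}
The threshold theorem of~\cite{ds24} follows from a single property that
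value iteration preserves, namely being radially non-decreasing. Products
and minima plainly preserve it, and one reflection shows that Gaussian
averaging does too. The reflection uses only that the noise density is
symmetric and unimodal. As in~\cite{ds24}, the horizon is finite and the
estimator is fixed; we do not address infinite horizons or the joint design
of scheduler and estimator.

\appendix

\begin{lemma}[Reflection]\label{lem:reflect}
If $f:\bR\to[0,\infty]$ is radially non-decreasing, then so is
$F(m):=\int_\bR f(y)\,\psi(y-m)\,dy$.
\end{lemma}
\begin{proof}
Let $|m|\le|m'|$, and write $m=s-h$ and $m'=s+h$. Since
$4sh=m'^2-m^2\ge0$, the numbers $s$ and $h$ lie in a common half-line $L$,
either $[0,\infty)$ or $(-\infty,0]$. For $z\in L$ we have
$|s+z|\ge|s-z|$ and $|z-h|\le|z+h|$, so
\begin{align*}
A:=f(s+z)&\ \ge\ B:=f(s-z),\\
\alpha:=\psi(z-h)&\ \ge\ \beta:=\psi(z+h).
\end{align*}
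Pair the point $y=s+z$ with its mirror image $y=s-z$. As $\psi$ is even,
\begin{align*}
F(m')&=\int_L(A\alpha+B\beta)\,dz,\\
F(m)&=\int_L(A\beta+B\alpha)\,dz.
\end{align*}
Adding $(A+B)\beta$ to both sides of $A(\alpha-\beta)\ge B(\alpha-\beta)$
gives $A\alpha+B\beta\ge A\beta+B\alpha$, also when $A$ or $B$ is infinite.
Hence $F(m')\ge F(m)$.
\end{proof}

\end{document}
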